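\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand\Ex{\mathbf{E}}
\newcommand\Lc{\mathcal{L}}
\newcommand\Kc{\mathcal{K}}
\newcommand\up{^{\uparrow}}
\newcommand\zero{\mathbf{0}}
\newcommand\vh{\hat{\upsilon}}
\newcommand\Dh{\hat{\Delta}}
\newcommand\Mh{\hat{M}}

\begin{document}
\title{The Value of Service Rate Flexibility in an $M/G/1$ Queue\\ with Admission Control and Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a single server FCFS queue with Poisson arrivals, one customer class and convex holding costs. The manager observes the queue length and the attained service, and controls both admissions and the service rate. For exponential service and free switching, Dimitrakopoulos and Burnetas proved that the option to serve faster gains value with congestion and enlarges the admission region. We prove both conclusions, under infinite horizon discounting, for every service distribution and all nonnegative switching costs, although the optimal admission rule then need not be of threshold type. For exponential service, free switching and a growth condition on the holding cost, we replace their sufficient condition for flexibility to be worthless in an empty system by a necessary and sufficient one. Their condition is shown to fail for every nonexponential distribution with the same mean. The main result also holds when customers pay at departure. It extends to average profit when switching is free, the mean service time is finite and the holding cost grows subexponentially.
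\end{abstract}

\section{Introduction}

A congested facility can turn work away, or it can pay to work faster. A manager who already does the former, and is offered the means to do the latter, needs to know in which states the new option is most valuable and how the admission rule should respond to it.

\citet{DB} studied these questions in an $M/M/1$ queue with service rates $\mu_1<\dots<\mu_k$, cost rates $c_1,\dots,c_k$ and admission reward $R$. They define the value of flexibility as the gain in optimal profit over a system that controls admissions but always works at rate $\mu_1$. Their Theorem~3 states that this value is nondecreasing in the queue length and that the admission threshold can only rise. Their Theorem~4 states that the value vanishes at low congestion if $R\le(c_2-c_1)/(\mu_2-\mu_1)$. The proof of Theorem~3 uses concavity of the value function of the joint problem. Switching costs, several servers and several customer classes are left for future work.

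In this paper we remove the assumptions of exponential service and free switching together. The main result, Theorem~\ref{main}, gives both monotonicity properties for the discounted $M/G/1$ queue with observed attained service. It allows any service distribution, any nonnegative switching costs and any nondecreasing convex holding cost. Such a model suits make-to-order production, where processing times are seldom memoryless and a change of speed involves a setup cost.

Concavity of the joint problem is not available here. Even with free switching, it can be optimal to reject an arrival who finds one customer and to admit an arrival who finds two, at the same attained service. We therefore use structural properties of the fixed-rate problem only. The key property, proved in Theorem~\ref{base}, is that the marginal value of a unit of work increases with the queue length. It requires no condition on the hazard rate.

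We also determine when flexibility is worthless in an empty system, assuming free switching and a growth condition on the holding cost. For exponential service, Theorem~\ref{zero} gives an exact criterion in terms of the fixed-rate problem. It also proves that the value of flexibility is nondecreasing in $R$, which \citet{DB} observed numerically. Finally, it shows that their sufficient condition is valid for no other service distribution.

The control of Markovian queues has a long history. The inductive approach to concavity and thresholds goes back to \citet{Lippman}; see also \citet{Stidham} and \citet{Koole}. \citet{Cil} use it to study the effect of system parameters on optimal policies. \citet{GH} treat service rate control through the conjugate of the service cost, a device that we borrow. \citet{AS} and \citet{AH} add control of arrivals under the average criterion. With switching costs, \citet{LS} and \citet{KS} obtain hysteretic optimal policies for the $M/M/1$ queue under structural conditions on the costs.

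For general service times, \citet{Doshi} studies control of arrivals based on the workload, while \citet{JS} and \citet{SW} obtain monotone optimal policies for various models. These papers describe the optimal policy of a given system. Our question concerns the difference between two optimally controlled systems.

The closest recent work is by \citet{KKSa,KKSb}, who value a temporary period of service rate control. Proposition~2.2 of the second paper shows that, against a slow baseline, this value is nondecreasing in the queue length. Their model has two exponential rates and no admission control, and the proof uses convexity of the controlled cost function. To our knowledge, the comparison has not been established for general service times.

Section~\ref{sec-model} presents the model and analyzes the fixed-rate problem. Section~\ref{sec-value} contains the main theorem, the criterion for zero value, and a finite horizon version for exponential service with several classes and servers. Sections~\ref{sec-avg} and~\ref{sec-dep} treat average profit and payment at departure. Section~\ref{sec-ex} gives two counterexamples, and Section~\ref{sec-con} lists open questions.

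\section{Model Description}\label{sec-model}

Customers arrive in a Poisson process of rate $\lambda>0$, and those admitted are served in order of arrival. Their service requirements are i.i.d.\ copies of a random variable $S$, with an arbitrary distribution $G$ on $(0,\infty)$, and are not known in advance. Let $\bar G=1-G$ and $I=\{a\ge0:\bar G(a)>0\}$.

The server performs work at one of the rates $0<\mu_1<\dots<\mu_k$. Rate $\mu_j$ costs $c_j\ge c_1\ge0$ per unit time, also when the system is empty. A switch from $\mu_i$ to $\mu_j$ costs $K_{ij}\in[0,\infty)$, with $K_{ii}=0$. Each admission earns $R\ge0$. The holding cost rate $h(x)\ge0$ is nondecreasing and convex in the number $x$ of customers present, and we write $h'(x)=h(x+1)-h(x)$.

The state of the queue is $z=(x,a)$, where $a\in I$ is the work already done on the customer in service. The only empty state is $\zero=(0,0)$, and all other states are called busy. Let $E$ be the state space and $E_n$ the set of states with $x\le n$. Put
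\[
z\up=(x+1,a),\qquad f\up(z)=f(z\up).
\]
A function $f$ is \emph{nondecreasing in $x$} if $f\up\ge f$ on $E$.

A policy $\pi$ specifies the rate index $J(t)$ and the indicator $A(t)$ that an arrival at time $t$ would be admitted. Both are predictable, and may be randomized and history dependent. Unless $K=0$, we require finitely many switches in bounded time intervals; several may occur at one instant. Let $Z(t)=(X(t),a(t))$ be the state, $\beta>0$ the discount rate and $\Kc$ the total discounted switching cost. For initial state $z$ and initial rate $\mu_j$, define
\[
\upsilon^\pi(z,j)=\Ex\Big[\int_0^\infty e^{-\beta t}\big\{\lambda RA(t)-h(X(t))-c_{J(t)}\big\}dt-\Kc\Big],
\qquad \upsilon=\sup_\pi\upsilon^\pi .
\]
The burden of an additional customer is $\Delta(z,j)=\upsilon(z,j)-\upsilon(z\up,j)$. Admission is at least as profitable as rejection exactly on $\{\Delta\le R\}$, which we call the \emph{admission region}. When $K=0$ we omit the argument $j$.

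The \emph{admission control subproblem} is the model in which only $\mu_1$ is available. Its quantities carry a hat.

We first work under a growth condition, which will be removed in the main theorem. Let $\alpha=\lambda/(\lambda+\beta)$, and call $f$ \emph{moderate} if $\sum_n\alpha^n\sup_{E_n}|f|<\infty$.

\medskip
\noindent\textbf{Assumption 1.} The function $h$ is moderate.
\medskip

\noindent We repeatedly use the following observation on nonnegative sequences, which follows by iteration:
\begin{equation}\label{vanish}
\sum_n\alpha^n\delta_n<\infty\ \text{ and }\ \delta_n\le\alpha\delta_{n+1}\text{ for all }n
\quad\Longrightarrow\quad \delta_n=0\text{ for all }n.
\end{equation}
In every application $\delta_n$ is the supremum over $E_n$ of a moderate function, so the first condition holds.

\subsection{The Optimality Equation}

Since $G$ need not have a density, we describe the effect of service through martingales, as in the theory of piecewise deterministic processes \citep{Davis}. Let $Y(u)$ be the state of a system that receives no arrivals and works at unit rate. It empties at a finite time $\tau$ and then stays at $\zero$.

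Call $f$ \emph{regular} if it is bounded on each $E_n$ and right-continuous in $a$. Then $f(Y(u))$ is right-continuous in $u$. Let $f$ be regular, and let $q$ be measurable and bounded on each $E_n$. We write $\Lc f\le q$ on $E_n$ if
\[
f(Y(u\wedge\tau))-\int_0^{u\wedge\tau}q(Y(s))\,ds
\]
is a supermartingale for every initial state in $E_n$. We write $\Lc f=q$ if it is a martingale for every initial state. These relations can be added and multiplied by nonnegative constants, and the equalities by any constant. They also satisfy the following rules.

\begin{enumerate}
\item[(L1)] If $f$ is a nondecreasing function of $x$ alone, then $\Lc f\le0$.
\item[(L2)] If $\Lc f=q$, then $\Lc f\up=q\up$. Indeed, $Y(u\wedge\tau)\up$ is the process started at $z\up$ and stopped at $(1,0)$.
\item[(L3)] If $\Lc f\le\gamma$ and $\Lc g\le\gamma$ on $E_n$ for a constant $\gamma$, then $\Lc(f\wedge g)\le\gamma$ on $E_n$, because a minimum of supermartingales is a supermartingale.
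\item[(L4)] If $s>0$ and $g$ is measurable and bounded on each $E_n$, then $f(z)=\Ex_z\int_0^\infty e^{-su}g(Y(u))\,du$ is regular, $\Lc f=sf-g$, and $sf(\zero)=g(\zero)$.
\end{enumerate}
The martingale in (L4) comes from the Markov property. Right-continuity follows from
\[
e^{-sa}\bar G(a)f(x,a)=\int_a^\infty e^{-su}\bar G(u)g(x,u)\,du+f(x-1,0)\int_{(a,\infty)}e^{-su}\,dG(u).
\]
We need a minimum principle and a version of Dynkin's formula.

\begin{lemma}\label{minp}
Let $\Lc f\le q$ on $E_n$ and $f(\zero)\ge b$. If $q(z)\le0$ at every $z\in E_n$ with $f(z)<b$, then $f\ge b$ on $E_n$.
\end{lemma}

\begin{proof}
Let $\sigma=\inf\{u:f(Y(u))\ge b\}\le\tau$. Right-continuity gives $f(Y(\sigma))\ge b$. Since $q(Y(u))\le0$ for $u<\sigma$, optional stopping gives $f(z)\ge\Ex_zf(Y(\sigma\wedge u))$. Let $u\to\infty$ and use bounded convergence.
\end{proof}

\begin{lemma}\label{dynkin}
Let Assumption 1 hold, and let $\Lc f=q$, where $f,q$ are moderate and $q(\zero)=0$. Under every policy, with integrands evaluated at the current state and actions,
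\begin{align}
\Ex f(Z(t))&=f(z)+\Ex\int_0^t\big\{\mu_Jq+\lambda A(f\up-f)\big\}ds,\label{dyn}\\
\upsilon^\pi(z,j)&=f(z)+\Ex\Big[\int_0^\infty e^{-\beta t}\big\{\mu_Jq-c_J+\lambda A(R+f\up-f)-h-\beta f\big\}dt-\Kc\Big].\label{ver}
\end{align}
\end{lemma}

\begin{proof}
If $N(t)$ counts the arrivals, then $X(t)\le x+N(t)$ and $\int_0^\infty e^{-\beta t}P(N(t)=n)\,dt=\alpha^n/(\lambda+\beta)$. Hence all terms, except possibly $\Kc\ge0$, are integrable.

Condition on the arrival process and on the randomization, and cut $[0,t]$ at arrivals and departures. The number of pieces is then bounded. During a busy piece the queue length is some constant $y$, and the attained service of one customer moves from $u_1$ to $u_2$. Condition also on the requirements of the earlier customers. Because the policy cannot foresee the current requirement $S$, both $u_1$ and $u_2$ are bounded stopping times for the process $\mathbf 1(S\le u)$, and $y$ is known at $u_1$. By optional stopping, the expected change of $f$ over the piece, including a departure at its end, is $\Ex\int_{u_1}^{u_2}q(y,u)\,du$. Since $du=\mu_J\,ds$, these changes add up to $\Ex\int_0^t\mu_Jq\,ds$.

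The remaining changes of $f$ occur at admissions and have compensator $\int\lambda A(f\up-f)\,ds$. This proves \eqref{dyn}. Integrating \eqref{dyn} against $\beta e^{-\beta t}dt$ and using the definition of $\upsilon^\pi$ gives \eqref{ver}.
\end{proof}

Let $\psi(y)=\max_j(\mu_jy-c_j)$. This is an increasing bijection of $\mathbb R$ with $\psi(0)=-c_1$, and $\psi^{-1}$ has Lipschitz constant $1/\mu_1$. Put $\theta=(\lambda+\beta)/\mu_1$.

\begin{theorem}\label{opt}
Let $K=0$ and let Assumption 1 hold.
\begin{enumerate}
\item[\bf i.] There is a function $M$ such that $\upsilon$ and $M$ are regular and moderate, $\Lc\upsilon=M$, $M(\zero)=0$, and
\begin{equation}\label{hjb}
\beta\upsilon=-h+\lambda(R-\Delta)^++\psi(M)\quad\text{on }E.
\end{equation}
These properties determine $\upsilon$.
\item[\bf ii.] It is optimal to admit if and only if $\Delta\le R$, and to use a rate attaining the maximum in $\psi(M)$.
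\item[\bf iii.] $M\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $Tf=\max\{R+f\up,f\}$ and
\[
M_f=\psi^{-1}\big((\lambda+\beta)f+h-\lambda Tf\big),\qquad
\Phi f(z)=\Ex_z\int_0^\infty e^{-\theta u}(\theta f-M_f)(Y(u))\,du .
\]
By the Lipschitz bound, $\theta f-M_f$ is nondecreasing in $f$ for fixed $Tf$. It is also nondecreasing in $Tf$, so $\Phi$ is monotone.

Let $f_*=-(h+c_1)/\beta$ and $f^*=\lambda R/\beta$. We have $M_{f_*}\le\psi^{-1}(-c_1)=0$ and $f_*(Y(u))\ge f_*(z)$, so $\Phi f_*\ge f_*$. Similarly $M_{f^*}=\psi^{-1}(h)\ge0$ gives $\Phi f^*\le f^*$. Thus $\Phi^nf_*$ increases to a moderate function $f\le f^*$, which is a fixed point by bounded convergence. By (L4), $f$ is regular, $\Lc f=M_f$ and $M_f(\zero)=0$. The definition of $M_f$ is equation \eqref{hjb} for the pair $(f,M_f)$.

For any pair with the properties in i, the integrand in \eqref{ver} is nonpositive, and it vanishes under the corresponding policy in ii. This policy is well defined: at a fixed queue length, the time needed to move the attained service from $a$ to $b$ is $\int_a^b du/\mu_{j(x,u)}$, where $j(x,u)$ is the smallest maximizer. Hence $f=\upsilon$, which proves i and ii.

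For iii, let $\delta_n=\sup_{E_n}(-M)^+$. By (L2) and (L3), $\Lc(-T\upsilon)\le\delta_{n+1}$ on $E_n$. Since $\psi(M)=(\lambda+\beta)\upsilon+h-\lambda T\upsilon$, rule (L1) gives
\[
\Lc\,\psi(M)\le(\lambda+\beta)M+\lambda\delta_{n+1}\quad\text{on }E_n .
\]
Lemma~\ref{minp}, with $b=\psi(-\alpha\delta_{n+1})\le\psi(0)$, yields $\delta_n\le\alpha\delta_{n+1}$. Now apply \eqref{vanish}.
\end{proof}

The function $M$ is the marginal value of a unit of work. For exponential requirements with mean one, $\upsilon$ depends on $x$ only and $M(x)=\Delta(x-1)$. For general $G$ there is no such identity, and the two functions need separate treatment.

\subsection{The Threshold Policy of the Subproblem}

Theorem~\ref{opt} with $k=1$ gives a function $\Mh\ge0$ with $\Lc\vh=\Mh$, $\Mh(\zero)=0$ and
\begin{equation}\label{hjbhat}
\beta\vh=-h-c_1+\lambda(R-\Dh)^++\mu_1\Mh .
\end{equation}

\begin{theorem}\label{base}
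Under Assumption 1, the following hold for every $G$.
\begin{enumerate}
\item[\bf i.] $\Dh$ is nondecreasing in $x$. Thus the subproblem is solved by a threshold on $x$ that depends on the attained service.
\item[\bf ii.] $\Mh$ is nondecreasing in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma=\mu_1(\Mh\up-\Mh)$ and $d=\Dh(\zero)$. From \eqref{hjbhat}, (L2) and $\Mh\ge0$, respectively,
\begin{equation}\label{gamma}
\Gamma=h'-\beta\Dh+\lambda\big(\Dh\up\wedge R-\Dh\wedge R\big),\qquad
\Lc\Dh=-\Gamma/\mu_1,\qquad \Gamma(\zero)\ge0 .
\end{equation}
We establish four claims.
\begin{enumerate}
\item[(a)] $\Dh(1,0)\ge d$.
\item[(b)] $\Dh\up\ge\Dh$ on the busy states.
\item[(c)] $\Dh\le\max\{R,h'(n)/\beta\}$ on $E_n$.
\item[(d)] $\Gamma\ge0$.
\end{enumerate}
Claims (a) and (b) give i, and (d) gives ii.

(a) If $\beta d>h'(0)$, then $\Gamma(\zero)\ge0$ forces $\Dh(1,0)\wedge R>d\wedge R$, and the claim follows. Suppose that $\beta d\le h'(0)$, and let $\delta_n=\sup_{E_n}(d-\Dh)^+$. Consider a state of $E_n$ at which $\eta=d-\Dh>\alpha\delta_{n+1}$. There $h'-\beta\Dh\ge\beta\eta$ and $\Dh\up-\Dh\ge\eta-\delta_{n+1}$, so
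\[
\Gamma\ge\beta\eta+\lambda\min\{0,\eta-\delta_{n+1}\}\ge0 .
\]
Lemma~\ref{minp}, applied to $\Dh$ with $b=d-\alpha\delta_{n+1}$, gives $\delta_n\le\alpha\delta_{n+1}$. By \eqref{vanish}, $\Dh\ge d$ everywhere.

(b) For a function $g$ on the busy states, define the monotone operators
\[
Hg=\frac{h'+\lambda(g-R)^++\lambda(g\up\wedge R)}{\lambda+\beta},\qquad
\Psi g(z)=\Ex_z\Big[\int_0^\tau\theta e^{-\theta u}Hg(Y(u))\,du+e^{-\theta\tau}d\Big].
\]
By \eqref{gamma}, $\Lc\Dh=\theta(\Dh-H\Dh)$. Integration by parts and optional stopping then give $\Psi\Dh=\Dh$.

Let $f(x,a)=\max_{1\le y\le x}\Dh(y,a)$. On the busy states, this is the least majorant of $\Dh$ that is nondecreasing in $x$. We have $\Psi f\ge\Dh$, so $\Psi f(1,0)\ge d$ by (a). Also $Hf$ is nondecreasing in $x$. The strong Markov property at the hitting time of $(1,0)$ therefore gives
\[
\Psi f(z\up)=\Ex_z\Big[\int_0^\tau\theta e^{-\theta u}Hf(Y(u)\up)\,du+e^{-\theta\tau}\Psi f(1,0)\Big]\ge\Psi f(z).
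\]
Thus $\Psi f$ is also a nondecreasing majorant of $\Dh$, and $\Psi f\ge f$.

Next write $Hf-H\Dh=\alpha(p_1+p_2)$, where
\[
p_1=(f-R)^+-(\Dh-R)^+\in[0,f-\Dh],\qquad
p_2=f\up\wedge R-\Dh\up\wedge R\in[0,f\up-\Dh\up].
\]
If both are positive, then $f>R>\Dh\up$, and $p_1+p_2\le(f-R)+(R-\Dh\up)\le f\up-\Dh\up$. Hence in all cases
\[
Hf-H\Dh\le\alpha\max\{f-\Dh,\,f\up-\Dh\up\}.
\]
Let $\delta_n$, $n\ge1$, be the supremum of $f-\Dh$ over the busy states of $E_n$. On these states $f-\Dh\le\Psi f-\Psi\Dh\le\alpha\delta_{n+1}$. By \eqref{vanish}, $f=\Dh$.

(c) At a state of $E_n$ where the bound fails, \eqref{gamma} gives $\Gamma\le h'(n)-\beta\Dh<0$. In particular the bound holds at $\zero$. Apply Lemma~\ref{minp} to $-\Dh$, for which $\Lc(-\Dh)=\Gamma/\mu_1$.

(d) If $h'(x)\ge\beta R$, then (a)--(c) give
\begin{equation}\label{high}
\Gamma(x,a)\ge h'(x)-\beta\Dh(x,a)\ge0 .
\end{equation}
Now let $\delta_n=\sup_{E_n}(-\Gamma)^+$, and consider $n$ with $h'(n)<\beta R$. By (c), $\Dh\le R$ on $E_n$, so on this set
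\[
\Gamma=h'-(\lambda+\beta)\Dh+\lambda(\Dh\up\wedge R).
\]
Rules (L1)--(L3) give $\mu_1\Lc\Gamma\le(\lambda+\beta)\Gamma+\lambda\delta_{n+1}$ on $E_n$. Lemma~\ref{minp} with $b=-\alpha\delta_{n+1}$ yields $\delta_n\le\alpha\delta_{n+1}$.

If $h'(n)<\beta R$ for all $n$, we conclude by \eqref{vanish}. Otherwise let $n_0$ be the first index with $h'(n_0)\ge\beta R$. Inequality \eqref{high} covers all $x\ge n_0$. If $n_0\ge1$, it also gives $\delta_{n_0}=\delta_{n_0-1}\le\alpha\delta_{n_0}$, so $\delta_{n_0}=0$.
\end{proof}

\section{The Value of Service Flexibility}\label{sec-value}

Following \citet{DB}, define the value of flexibility by $\epsilon(z,j)=\upsilon(z,j)-\vh(z)$. It is nonnegative if $j=1$ or $K=0$. Otherwise it can be negative, because the system may have to pay to leave an expensive rate. The next lemma will allow us to dispense with Assumption~1.

\begin{lemma}\label{trunc}
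If two holding cost functions agree on $\{0,\dots,n\}$, the corresponding optimal values differ by at most $\alpha^{n-x}\lambda R/\beta$ at any state with $x\le n$. Also, if $\upsilon^0$ is the optimal value when all arrivals must be rejected, then $0\le\upsilon-\upsilon^0\le\lambda R/\beta$.
\end{lemma}

\begin{proof}
Given a policy $\pi$, let $\sigma$ be the first time its queue length $X$ reaches $n+1$. Modify $\pi$ by rejecting the arrival at $\sigma$ and all later ones. Keep the rate decisions of $\pi$, by simulating the customers it would have admitted with independently drawn requirements. Under FCFS the simulated customers do not delay the real ones, so the new queue length is at most $X(t)\wedge n$. Its holding cost under either function is thus at most that of $\pi$ under the other. At least $n+1-x$ arrivals occur by time $\sigma$, so the lost revenue is at most $\alpha^{n+1-x}(R+\lambda R/\beta)=\alpha^{n-x}\lambda R/\beta$. The second statement follows in the same way, by rejecting from the start.
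\end{proof}

\begin{theorem}\label{main}
For every service distribution $G$, all switching costs $K_{ij}\ge0$ and every nondecreasing convex $h\ge0$, the following hold for each $j$.
\begin{enumerate}
\item[\bf i.] $\epsilon(\cdot,j)$ is nondecreasing in $x$.
\item[\bf ii.] $\Delta(\cdot,j)\le\Dh$. Hence the admission region of the joint problem contains that of the subproblem, whatever the current rate.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\epsilon(z\up,j)-\epsilon(z,j)=\Dh(z)-\Delta(z,j)$, it suffices to prove i. We may impose Assumption~1. Indeed, replace $h$ beyond $n$ by its linear extension with slope $h'(n)$. By Lemma~\ref{trunc}, the resulting values converge pointwise to $\upsilon$ and $\vh$ as $n\to\infty$.

Apply \eqref{ver} with $f=\vh$ and substitute \eqref{hjbhat}. This gives a performance difference formula of the usual kind \citep[see][]{Cao}:
\begin{equation}\label{gain}
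\upsilon^\pi(z,j)-\vh(z)=\Ex\Big[\int_0^\infty e^{-\beta t}\big\{(\mu_J-\mu_1)\Mh-(c_J-c_1)-\lambda\rho_A\big\}dt-\Kc\Big],
\end{equation}
where $\rho_0=(R-\Dh)^+$ and $\rho_1=(\Dh-R)^+$. We call \eqref{gain} the gain of $\pi$. Its supremum over $\pi$ is $\epsilon(z,j)$. The penalty $\rho_A$ is zero whenever the admission decision is optimal for the subproblem.

\emph{Case 1: $z=\zero$.} Let $e_j=\epsilon((1,0),j)$. Then
\begin{equation}\label{ej}
e_i\ge e_j-K_{ij},\qquad \beta e_j\ge-(c_j-c_1).
\end{equation}
The first inequality follows by switching immediately. For the second, keep rate $\mu_j$ forever, admit when $\Dh\le R$, and use $\Mh\ge0$ in \eqref{gain}.

Take any policy starting from $(\zero,j)$, and let $\sigma\le\infty$ be its first admission time. For $t\le\sigma$ put
\[
F(t)=e^{-\beta t}e_{J(t)}-\int_0^te^{-\beta s}(c_{J(s)}-c_1)\,ds-\Kc(t),
\]
where $\Kc(t)$ is the discounted cost of the switches made so far. By \eqref{ej}, $F$ does not increase, either at a switch or between switches. (If $K=0$, then $e_j$ does not depend on $j$ and $F$ is absolutely continuous.) Since $\Mh(\zero)=0$ and $\rho_A\ge0$, the gain of the policy is at most $\Ex F(\sigma)\le e_j$. Thus $\epsilon(\zero,j)\le\epsilon((1,0),j)$.

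\emph{Case 2: $z$ is busy.} Let $\pi$ be any policy starting from $(z,j)$. We construct a policy $\pi'$, with state $Z'$, starting from $(z\up,j)$. The two systems have the same arrival epochs, and the same requirements in order of service. Policy $\pi'$ copies the rate decisions of $\pi$. It admits an arrival if and only if $\pi$ admits it and $\Dh(Z')\le R$.

Continue until the first time $\sigma$ at which either $\pi$ admits a customer whom $\pi'$ rejects, or $Z$ becomes empty. Before $\sigma$ we have $Z'=Z\up$. Both systems see the same arrivals and departures, so $\pi'$ has the information needed to copy $\pi$.

Before $\sigma$, the service and switching costs in \eqref{gain} coincide, and $\Mh(Z')\ge\Mh(Z)$ by Theorem~\ref{base}.ii. If $A=1$, the penalty of $\pi'$ is zero. If $A=0$, it is $\rho_0(Z\up)\le\rho_0(Z)$, by Theorem~\ref{base}.i. Hence $\pi'$ gains at least as much as $\pi$ up to $\sigma$, also when $\sigma=\infty$.

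If $\sigma$ is an arrival epoch, the two states become equal, and $\pi'$ copies all later decisions of $\pi$. Otherwise $Z(\sigma)=\zero$ and $Z'(\sigma)=(1,0)$, with a common rate $\mu_l$. By Case~1, the conditional future gain of $\pi$ is at most $\epsilon(\zero,l)\le e_l$. Given $\eta>0$, let $\pi'$ continue with a policy whose gain is at least $e_l-\eta$.

The total gain of $\pi'$ is therefore at least that of $\pi$ minus $\eta$. Taking the supremum over $\pi$ and letting $\eta\downarrow0$ gives $\epsilon(z\up,j)\ge\epsilon(z,j)$.
\end{proof}

\subsection{When Flexibility Has No Value}

In this subsection $K=0$, $k\ge2$ and $\Ex S=1$. Define
\[
\zeta=\min_{j\ge2}\frac{c_j-c_1}{\mu_j-\mu_1},\qquad
\varphi(y)=\psi(y)-(\mu_1y-c_1).
\]
The function $\varphi$ is nonnegative and nondecreasing, and $\varphi(y)>0$ exactly when $y>\zeta$. For exponential service and convex service costs, \citet{DB} show that $R\le\zeta$ implies $\epsilon(\zero)=0$, and they examine the range $R>\zeta$ numerically. The next theorem settles this range.

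\begin{theorem}\label{zero}
Let $K=0$ and $\Ex S=1$, and let Assumption 1 hold.
\begin{enumerate}
\item[\bf i.] If $G$ is exponential, then $\epsilon(\zero)>0$ if and only if
\begin{equation}\label{crit}
\zeta<\Dh(x)<R+\frac{\varphi(R)}{\mu_1+\beta}\quad\text{for some }x\ge0 .
\end{equation}
\item[\bf ii.] If $G$ is exponential, then $\epsilon(x)$ is nondecreasing in $R$ for every $x$. There is a critical reward $\tilde R\in[\zeta,\infty]$ such that $\epsilon(\zero)>0$ if and only if $R>\tilde R$.
\item[\bf iii.] If $G$ is not exponential and $\zeta>0$, there are a linear holding cost and a reward $R<\zeta$ for which $\epsilon(\zero)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{i.} Let $N$ be the smallest $x$ with $\Dh(x)>\zeta$. If there is none, then $\varphi(\Mh)=0$, and \eqref{gain} gives $\epsilon=0$. Let $N<\infty$. As $\Dh$ is nondecreasing, \eqref{crit} is equivalent to
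\begin{equation}\label{critN}
(\mu_1+\beta)(\Dh(N)-R)<\varphi(R).
\end{equation}

Suppose that \eqref{critN} fails, so that $\Dh(x)\ge R$ for $x\ge N$. Apply \eqref{ver} to
\[
f(x)=\vh(x\wedge N)-R(x-N)^+,\qquad q(x)=f(x-1)-f(x)\quad(x\ge1).
\]
The integrand is at most $\psi(q)+\lambda(R+f\up-f)^+-h-\beta f$. For $x\le N$ this is zero by \eqref{hjbhat}, since $q=\Mh\le\zeta$ there. For $x>N$ it equals $\psi(R)-h(x)-\beta f(x)$. Equation \eqref{hjbhat} at $N+1$ gives
\[
h(N+1)+\beta f(N+1)=(\mu_1+\beta)\Dh(N)-c_1-\beta R\ge\psi(R).
\]
Moreover, $\Gamma(N)\ge0$ gives $h'(N)\ge\beta\Dh(N)\ge\beta R$, so $h+\beta f$ is nondecreasing beyond $N$. The integrand is thus nonpositive everywhere. Hence $\upsilon\le f$ and $\epsilon(\zero)=0$.

Conversely, suppose that \eqref{critN} holds, which forces $R>\zeta$, and assume that $\epsilon(\zero)=0$. If the optimal policy of the subproblem first reaches $x$ from $\zero$ at time $\sigma_x$, then \eqref{gain} gives $\epsilon(\zero)\ge\epsilon(x)\Ex e^{-\beta\sigma_x}$. Hence $\epsilon(x)=0$ for $x\le N$, and also for $x=N+1$ if $\Dh(N)\le R$. Subtracting \eqref{hjbhat} from \eqref{hjb},
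\begin{equation}\label{diff}
\beta\epsilon=\lambda\big[(R-\Delta)^+-(R-\Dh)^+\big]+\mu_1(M-\Mh)+\varphi(M),
\end{equation}
and the bracket is nonnegative by Theorem~\ref{main}.

If $\Dh(N)\le R$, then \eqref{diff} at $N+1$ gives $0\ge\varphi(\Dh(N))>0$, a contradiction. If $\Dh(N)>R$, then \eqref{diff} at $N$ gives $\Delta(N)\ge R$. Since $\epsilon(N+1)=\Dh(N)-\Delta(N)$, equation \eqref{diff} at $N+1$ now gives
\[
(\mu_1+\beta)(\Dh(N)-\Delta(N))\ge\varphi(\Delta(N))\ge\varphi(R),
\]
contrary to \eqref{critN}.

\textbf{ii.} Run the optimal policies of Theorem~\ref{opt} for the two problems from the same state, with common arrivals and common requirements in order of service. We claim that the flexible system has always admitted at least as many customers. Suppose this is true before some arrival. Its admissions have come no later and its rate is at least $\mu_1$, so it has also completed at least as many services. If the admission counts are equal, its queue is therefore no longer. By Theorems~\ref{base} and~\ref{main}, it then admits the arrival whenever the other system does. The claim follows by induction.

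Both $\upsilon(x)$ and $\vh(x)$ are convex and Lipschitz in $R$. For each, the expected discounted number of admissions under an optimal policy is a subgradient. By the claim, $\partial\epsilon(x)/\partial R\ge0$ almost everywhere. The existence of $\tilde R$ follows by continuity, and $\tilde R\ge\zeta$ by i.

\textbf{iii.} Let $s=\beta/\mu_1$ and $\ell(a)=\Ex[e^{-s(S-a)}\mid S>a]$. The function $U(a)=\int_a^\infty e^{-su}\bar G(u)\,du$ satisfies
\[
sU(a)=(1-\ell(a))e^{-sa}\bar G(a),\qquad a\in I.
\]
In particular $\ell$ is right-continuous. If $\ell$ were constant, then $U'/U$ would be constant almost everywhere on $I$, so $U$ and $\bar G$ would be exponential functions on $I$. As $U$ tends to zero at the right end of $I$, this would force $I=[0,\infty)$ and an exponential $G$. Thus $\ell$ is not constant.

Take $h(x)=bx$ with $b(1-\ell(0))/\beta=\zeta$, and first take $R=\zeta$. Let $f$ be the value of rejecting everyone and serving at rate $\mu_1$. By (L4), $\Lc f=(\beta f+h+c_1)/\mu_1$. The difference $f-f\up$ is the expected discounted holding cost of a customer placed at the end of the queue. It equals $\zeta$ at $\zero$ and is at least $\zeta$ elsewhere. Hence $f$ solves \eqref{hjbhat}, so $f=\vh$ and $\Mh(1,a)=b\ell(a)/\mu_1$.

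By optional stopping, $\zeta=\Dh(\zero)=\int_I\bar G(a)\Mh(1,a)\,da$, while $\int_I\bar G(a)\,da=1$. Since $\Mh(1,\cdot)$ is right-continuous and not constant, it exceeds $\zeta$ on a set of positive measure. Now admit only when the system is empty, and use a rate attaining $\psi(\Mh)$. This policy incurs no penalty in \eqref{gain}, and its gain is $\Ex\int_0^\infty e^{-\beta t}\varphi(\Mh)\,dt>0$. By continuity in $R$, $\epsilon(\zero)>0$ also for $R$ slightly below $\zeta$.
\end{proof}

For $R\le\zeta$ the interval in \eqref{crit} is empty, which recovers the earlier sufficient condition. For $R>\zeta$ the criterion identifies two sources of value. A burden in $(\zeta,R]$ means that faster service pays in a state which the fixed-rate system already visits. A burden slightly above $R$ means that faster service makes one more admission profitable.

\subsection{Finite Horizon with Several Classes and Servers}

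Theorem~3 of \citet{DB} is stated for finitely many uniformized transitions. For exponential service, the idea behind \eqref{gain} extends that statement to switching costs, several classes and several servers at once.

Suppose that finitely many classes arrive at rates $\lambda_i$, pay rewards $R_i\ge0$, and are otherwise identical. In service mode $l$ the total departure rate is $\mu_l(x)\in[0,\bar\mu]$, with $\mu_l(0)=0$. Scale time so that $\sum_i\lambda_i+\bar\mu+\beta=1$. Let $\upsilon_0=0$ and
\begin{align*}
\upsilon_{n+1}(x,j)=\max_l\Big\{&-K_{jl}-c_l-h(x)+\sum_i\lambda_i\max\{R_i+\upsilon_n(x+1,l),\upsilon_n(x,l)\}\\
&+\mu_l(x)\upsilon_n(x-1,l)+(\bar\mu-\mu_l(x))\upsilon_n(x,l)\Big\}.
\end{align*}
Define $\vh_n$ by the same recursion with mode $1$ only, and let $\epsilon_n=\upsilon_n-\vh_n$.

\begin{proposition}\label{finite}
Suppose that $\mu_1(x)$ is nondecreasing and concave, and that each $\mu_l(x)-\mu_1(x)$ is nondecreasing. Then $\epsilon_n(x,j)$ is nondecreasing in $x$ for all $n$ and $j$. Hence, for every class, the admission region contains that of the subproblem.
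\end{proposition}

\begin{proof}
The burdens of the subproblem satisfy
\begin{align*}
\Dh_{n+1}(x)={}&h'(x)+\sum_i\lambda_i\big[(\Dh_n(x)-R_i)^++\Dh_n(x+1)\wedge R_i\big]\\
&+\mu_1(x)\Dh_n(x-1)+(\bar\mu-\mu_1(x+1))\Dh_n(x).
\end{align*}
The increment in $x$ of the second line is
\begin{align*}
&\mu_1(x)[\Dh_n(x)-\Dh_n(x-1)]+(\bar\mu-\mu_1(x+2))[\Dh_n(x+1)-\Dh_n(x)]\\
&\qquad+[2\mu_1(x+1)-\mu_1(x)-\mu_1(x+2)]\Dh_n(x).
\end{align*}
By induction, $\Dh_n$ is nonnegative and nondecreasing, as is well known \citep{Koole}.

Assume that $\epsilon_n$ is nondecreasing in $x$. Then $\epsilon_{n+1}(x,j)$ is the maximum over $l$ of
\begin{align*}
&-K_{jl}-(c_l-c_1)+(\mu_l(x)-\mu_1(x))\Dh_n(x-1)\\
&+\sum_i\lambda_i\max\big\{\epsilon_n(x+1,l)-(\Dh_n(x)-R_i)^+,\ \epsilon_n(x,l)-(R_i-\Dh_n(x))^+\big\}\\
&+\mu_l(x)\epsilon_n(x-1,l)+(\bar\mu-\mu_l(x))\epsilon_n(x,l).
\end{align*}
The first line is nondecreasing in $x$. Each maximum in the second line, which is the value of flexibility at a class $i$ arrival, lies between $\epsilon_n(x,l)$ and $\epsilon_n(x+1,l)$. The third line lies between $\bar\mu\epsilon_n((x-1)^+,l)$ and $\bar\mu\epsilon_n(x,l)$. These terms are therefore nondecreasing too, which completes the induction.
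\end{proof}

The hypotheses hold when $\mu_l(x)=\mu\min\{x,m_l\}$ with $m_l\ge m_1$, that is, when flexibility means opening additional servers. One class, $K=0$ and $\mu_l(x)=\mu_l\mathbf 1(x>0)$ give the original model.

\section{The Average Reward Case}\label{sec-avg}

We return to the $M/G/1$ model. The average profit of a policy is the lower limit, as $t\to\infty$, of its expected profit in $[0,t]$ divided by $t$.

\begin{theorem}\label{avg}
Let $K=0$, $\Ex S<\infty$ and $\sum_ns^nh(n)<\infty$ for all $s\in(0,1)$. Along some sequence $\beta_n\downarrow0$, the functions $\upsilon_\beta-\upsilon_\beta(\zero)$ and $\vh_\beta-\vh_\beta(\zero)$ converge pointwise to limits $w$ and $\hat w$ with the following properties.
\begin{enumerate}
\item[\bf i.] The joint problem has an average optimal stationary policy that admits exactly when $w-w\up\le R$. The same holds for the subproblem with $\hat w$.
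\item[\bf ii.] Both $\hat w-\hat w\up$ and $w-\hat w$ are nondecreasing in $x$. In particular, the first policy in i admits whenever the second does.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{opt} and $\beta\upsilon_\beta\le\lambda R$ give $0\le M_\beta\le(\lambda R+c_1+h)/\mu_1$. By optional stopping, at every busy state,
\begin{equation}\label{rel}
\upsilon_\beta(x,a)-\upsilon_\beta(\zero)=-\int_a^\infty\frac{\bar G(u)}{\bar G(a)}M_\beta(x,u)\,du-\sum_{y=1}^{x-1}\int_0^\infty\bar G(u)M_\beta(y,u)\,du .
\end{equation}
Also $-h(0)-c_1\le\beta\upsilon_\beta(\zero)\le\lambda R$. Choose $\beta_n\downarrow0$ so that $\beta_n\upsilon_{\beta_n}(\zero)$ has a limit $g$, each $M_{\beta_n}(x,\cdot)$ converges weak$^*$ in $L^\infty(I)$, and the same is true for the subproblem.

Since $\bar G$ is integrable, \eqref{rel} converges pointwise to some $w\le0$. In particular $\beta_n\upsilon_{\beta_n}(z)\to g$ for all $z$. By \eqref{hjb}, $M_{\beta_n}$ then converges pointwise to a function $M$ with
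\[
g=-h+\lambda(R+w\up-w)^++\psi(M).
\]
Dominated convergence in \eqref{rel} gives $w(z)=-\Ex_z\int_0^\tau M(Y(u))\,du$, so the martingale property defining $\Lc w=M$ holds. Although $w$ may be unbounded in $a$, the mean residual requirement is bounded on bounded subsets of $I$. On the states reachable by time $t$, $w$ is therefore dominated by a moderate function, and the proof of \eqref{dyn} applies.

Admit when $w-w\up\le R$ and use a rate attaining $\psi(M)$. By \eqref{dyn}, the expected profit in $[0,t]$ is $gt+w(z)-\Ex w(Z(t))\ge gt+w(z)$. On the other hand, the Abelian inequality bounds the average profit of any policy $\pi$ by $\liminf_{\beta\downarrow0}\beta\upsilon^\pi_\beta(z)\le g$. The same argument applies to the subproblem, which proves i. Part ii follows by taking limits in Theorems~\ref{base} and~\ref{main}.
\end{proof}

\section{Reward Collected at Departure Epochs}\label{sec-dep}

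Suppose that, in the discounted model, customers pay on leaving. A customer present during $[t_1,t_2)$ contributes
\[
Re^{-\beta t_2}=Re^{-\beta t_1}-\beta R\int_{t_1}^{t_2}e^{-\beta t}dt .
\]
Under every policy, the profit from $(x,a)$ is therefore $Rx$ plus the profit in the original model with holding cost $h(x)+\beta Rx$. This holding cost is nondecreasing and convex, and it is moderate if $h$ is. The term $Rx$ cancels in $\epsilon$, and the two models have the same admission regions. Consequently Theorem~\ref{main} remains true for payment at departure. So does Theorem~\ref{zero}.i, with $\Dh$ computed for the modified holding cost.

\section{Two Examples}\label{sec-ex}

The first example shows that the threshold structure of the joint problem \citep[Theorem~2]{DB} does not extend to general service times.

\medskip\noindent\textbf{Example 1.}
Let $K=0$, $h(x)=x$, $R=50$, $(\mu_1,c_1)=(1,0)$ and $(\mu_2,c_2)=(10,18)$. Let $S=1$ with probability $0.99$ and $S=101$ otherwise, so that $\Ex S=2$. Without arrivals or discounting, the least cost of a unit of work at queue length $y$ is $m_y=\min\{y,(y+18)/10\}$. Thus $m_1=1$, $m_2=2$ and $m_3=2.1$. The least expected cost of emptying the system is
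\[
W(x,a)=m_x\,\Ex[S-a\mid S>a]+2\sum_{y=1}^{x-1}m_y .
\]
Take $\lambda=\beta^2$ and let $\beta\downarrow0$. The emptying time is bounded uniformly over policies, so $\upsilon^0\to-W$ uniformly in $a$. By Lemma~\ref{trunc}, the same holds for $\upsilon$. For $1\le a\le2$ we obtain
\[
\Delta(1,a)\to103-a>R,\qquad \Delta(2,a)\to4+\frac{101-a}{10}<R .
\]
For small $\beta$, it is therefore strictly optimal to reject in $(1,a)$ and to admit in $(2,a)$. Both states are reached from an empty system, because $\Delta(\zero)\to2$ and $\Delta(1,a)\to4-a$ for $a<1$.

\medskip
The second example shows that, with general service times, Theorem~\ref{main} does not extend to renewal arrivals.

\medskip\noindent\textbf{Example 2.}
Let customers arrive at times $2,6,10,\dots$, with $S=5$, $\mu_1=1$, $\mu_2=2$, $R>0$ and no service or switching costs. Let $h(x)=C(x-1)^+$, where $C$ is so large that holding two customers for half a time unit costs more than all present and future revenue. Starting empty, the flexible system admits everyone at no cost, while the fixed-rate system admits every second arrival. Hence $\epsilon(\zero)>0$. Starting from $(1,0)$, both systems reject at time $2$ and are empty by time $6$. Hence $\epsilon(1,0)=e^{-4\beta}\epsilon(\zero)<\epsilon(\zero)$.

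\section{Conclusions and Extensions}\label{sec-con}

With Poisson arrivals, one customer class and convex holding costs, the discounted value of faster service increases with congestion, and the option to use it enlarges the admission region. Neither conclusion depends on exponential service or on free switching. In contrast, the threshold form of the joint admission rule can fail for general service times, and the condition $R\le\zeta$ guarantees zero value only in the exponential case.

Several questions remain. The proof of Theorem~\ref{base}.ii uses the fact that there is a single reward, and our results for several classes or servers are confined to exponential service. We have also not obtained an exact criterion for zero value with general service times or with switching costs. Finally, with switching costs our $M/G/1$ results concern discounted value functions and the admission regions they define. The form of the optimal switching rule and the average criterion are left open in that case.

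\end{document}
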